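\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title[Monotone schemes of optimal consistency order]{Monotone schemes of optimal consistency order for degenerate Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the smallest truncation error that monotone schemes can achieve for the class of Hamilton-Jacobi-Bellman equations in $\R^N$ whose diffusion matrices have $r\geq1$ eigenvalues bounded away from zero and may otherwise degenerate in arbitrary directions. With $\Delta x^{-N}$ freely placed nodes per unit volume, the optimal order of consistency is $2N/(2N-r)$. It is attained by semi-Lagrangian schemes on finite unions of stretched lattices, while a single lattice allows only first order if $r<N$. For bounded Lipschitz data, a version of the schemes with shaken coefficients, followed by a local minimum, converges uniformly to the viscosity solution with any prescribed order below $N/(2N-r)$, and thus faster than $\Delta x^{1/2}$. For a super-replication equation from finance, the optimal order of interior consistency is $4/3$.
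\end{abstract}

\maketitle

\section{Introduction}

We ask how accurately a monotone scheme can approximate the Hamilton-Jacobi-Bellman equation
\begin{align}
\label{E}
u_t-\inf_{\alpha\in\mathcal A}\big\{L^\alpha[u]+c^\alpha(t,x)u+f^\alpha(t,x)\big\}&=0&&\text{in }Q_T=(0,T]\times\R^N,\\
\label{IV}
u(0,x)&=g(x)&&\text{in }\R^N,
\end{align}
where $L^\alpha[u]=\tr[a^\alpha(t,x)D^2u]+b^\alpha(t,x)Du$. The matrices $a^\alpha$ may be singular, and solutions are understood in the viscosity sense. We write $|\cdot|_0$ for the supremum norm and
\[
d\big((t,x),(s,y)\big)=\max\{|t-s|^{1/2},|x-y|\},\qquad
|\phi|_1=|\phi|_0+\sup_{z\ne z'}\frac{|\phi(z)-\phi(z')|}{d(z,z')}.
\]
Our assumptions involve a constant $K\ge1$ and numbers $1\ge\lambda_1\ge\dots\ge\lambda_N\ge0$.
\begin{enumerate}
\item[(A1)] $a^\alpha=\frac12\sigma^\alpha\sigma^{\alpha\top}$, and $|g|_1+|\sigma^\alpha|_1+|b^\alpha|_1+|c^\alpha|_1+|f^\alpha|_1\le K$ for all $\alpha$.
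\item[(A2)] The $j$th largest eigenvalue of $a^\alpha(t,x)$ is at least $\lambda_j/K$, for all $j,\alpha,t,x$.
\end{enumerate}
Assumption (A2) is void if $\lambda=0$, and it never restricts the eigenvectors. The main example is the \emph{rank $r$ case}, in which $\lambda_j=1$ for $j\le r$ and $\lambda_j=0$ for $j>r$. For $r=1$ it only says that the diffusion as a whole stays away from zero. We extend the coefficients to $t<0$ and $t>T$ by their values at $t=0$ and $t=T$, and consider \eqref{E} up to time $T+1$. The following facts are well known, see \cite{JK} and the appendix of \cite{BJ}.

\begin{proposition}\label{WP}
Under {\rm(A1)}, the comparison principle holds for bounded sub- and supersolutions of \eqref{E}, and \eqref{E}--\eqref{IV} has a unique bounded solution $u$. It satisfies $|u|_1\le C$. If $a^\alpha$ is replaced by $a^\alpha+\frac12k^2I$, $0<k\le 1$, then the solution changes by at most $Ck$.
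\end{proposition}

Monotonicity is the usual way to secure convergence to $u$ \cite{BS}. It limits the order of consistency to one for transport and to two for diffusion \cite{Go,Ob}. For general degenerate diffusions, the stencils on a uniform grid must also grow under refinement \cite{MW,Ko,Re}, and the known schemes do not reach order two. The linear interpolation semi-Lagrangian (LISL) schemes of Debrabant and Jakobsen \cite{DJ1,DJ2} work on unstructured grids and are at most first order accurate. Finlay and Oberman \cite{FO} obtain order one on uniform grids and $2/3$ on point clouds.

We show that the first order limit comes from the grids, and we find the limit that comes from monotonicity. To compare grids at equal cost, we define $\Delta x$ by
\[
\Delta x^{-N}=\text{the largest number of nodes in a unit cube}.
\]
Our main result, Corollary \ref{main}, is that for the class (A1)--(A2) with $\lambda_1=1$,
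\begin{equation}\label{n}
n_\lambda(\ep):=\prod_{j=1}^N\frac1{\sqrt{\ep(\lambda_j+\ep)}}
\end{equation}
nodes per unit volume are, up to constants, necessary and sufficient for a monotone scheme to have truncation error $\ep$. In the rank $r$ case, $r\geq1$, the results read as follows.
\begin{enumerate}
\item[(i)] There is an equation in the class for which every monotone scheme on every grid has truncation error at least $c\,\Delta x^{2N/(2N-r)}$. On a lattice it is at least $c\,\Delta x$ if $r<N$ (Section \ref{sec:bar}).
\item[(ii)] The order $2N/(2N-r)$ is attained for the whole class by semi-Lagrangian schemes on a finite union of stretched lattices. The grid does not depend on the directions of degeneracy, and smooth solutions are approximated with the same order (Sections \ref{sec:ex} and \ref{sec:SL}).
\item[(iii)] With no smoothness beyond (A1), a version of these schemes converges uniformly with any prescribed order below $N/(2N-r)$. This version also minimizes over nearby values of the coefficients, and its output is a local minimum of the nodal values (Section \ref{sec:err}).
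\end{enumerate}
For $N=2$ and $r=1$ the orders in (ii) and (iii) are $4/3$ and almost $2/3$, against $1$ and $1/5$ in \cite{DJ1,DJ2}. Like Godunov's theorem, (i) concerns the truncation error. We do not claim that (iii) is optimal among all monotone schemes.

Constants $C,c>0$ may depend on $N,K,T$ and on the fixed parameters $\nu,M,\delta$ introduced below. They never depend on $\lambda$ or on the mesh.

\section{An order barrier for monotone schemes}\label{sec:bar}

A \emph{grid} is a non-empty locally finite set $X\subset\R^N$. A \emph{monotone approximation} on $X$ assigns a number $F_X[\phi](x)$ to each $x\in X$ and each bounded $\phi:X\to\R$, in such a way that
\[
\phi\ge\psi\ \text{ on }X,\quad\phi(x)=\psi(x)\qquad\Longrightarrow\qquad F_X[\phi](x)\ge F_X[\psi](x).
\]
We assume no linearity, locality or other structure. A fully discrete scheme on $\{t_n\}\times X$ that is monotone in the sense of \cite{BS} gives such an $F_X$, up to sign, when it is applied to functions independent of $t$. Fix an integer $\nu\ge4$, as large as we wish. The \emph{truncation error} of $F_X$ with respect to an operator $F$ is
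\[
\sup\big\{|F_X[\phi](x)-F[\phi](x)|:\ x\in X,\ |\phi|_0+|D\phi|_0+\dots+|D^\nu\phi|_0\le1\big\}.
\]
The barrier already appears for the driftless, constant coefficient operator
\[
F_\lambda[\phi]=\min_{a\in\mathcal O_\lambda}\tr[aD^2\phi],\qquad
\mathcal O_\lambda=\{O\,\diag(\lambda)\,O^\top:\ O\in O(N)\}.
\]
In the rank $r$ case this is the sum of the $r$ smallest eigenvalues of $D^2\phi$.

\begin{theorem}[Order barrier]\label{bar}
Let $\lambda_1=1$, and assume that $F_\lambda$ has a monotone approximation on $X$ with truncation error at most $\ep$. There are $c,\ep_0>0$, depending only on $N$ and $\nu$, such that the following hold.
\smallskip

\noindent(a) If $0<\ep\le\ep_0$, then every unit cube contains at least $c\,n_\lambda(\ep)$ nodes. In particular, $\ep\ge c\,\Delta x^{2N/(2N-r)}$ in the rank $r$ case.
\smallskip

\noindent(b) If $\lambda_N=0$ and $X$ is a lattice, then $\ep\ge c\,\Delta x$.
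\end{theorem}

By (b), the first order of the LISL scheme cannot be improved on any lattice, however it is stretched or sheared. The proof tests the scheme with polynomials that are non-negative on the grid. For quadratic polynomials and fixed lattice stencils, this is the duality used in \cite{BZ,Re}. Let $\|p\|$ be the largest modulus of a coefficient of a polynomial $p$.

\begin{lemma}\label{test}
Under the assumptions of Theorem \ref{bar}, let $x\in X$, and let $p$ be a polynomial of degree at most $4$ with $p(0)=0$ and $p\ge0$ on $X-x$. Then
\[
\tr[aD^2p(0)]\ge-C_0\|p\|\ep\qquad\text{for all }a\in\mathcal O_\lambda,
\]
where $C_0$ depends only on $N$ and $\nu$.
\end{lemma}

\begin{proof}
Fix $0\le\chi\in C_c^\infty(\R^N)$ with $\chi=1$ near $0$. For $C$ large, $\phi=(C\|p\|)^{-1}(\chi p)(\cdot-x)$ is an admissible test function. It is non-negative on $X$ and vanishes at $x$. Hence
\[
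F_\lambda[\phi](x)\ge F_X[\phi](x)-\ep\ge F_X[0](x)-\ep\ge-2\ep.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{bar}]
(a) \emph{Step 1: every node has many close neighbours.} Put $\Gamma=N+C_0+1$ and assume $\Gamma\ep\le1$. For $x\in X$ and $a\in\mathcal O_\lambda$ consider
\[
p(y)=y^\top(a+\ep I)^{-1}y+\ep^{-1}|y|^4-\Gamma|y|^2.
\]
Then $\|p\|\le2/\ep$. Since $\tr\,a\ge1$, we have $\tr[aD^2p(0)]\le2N-2\Gamma<-2C_0$. By Lemma \ref{test}, $p(y)<0$ for some $y\in X-x$, and this $y$ satisfies
\begin{equation}\label{cone}
0<|y|^2<\Gamma\ep,\qquad y^\top(a+\ep I)^{-1}y<\Gamma|y|^2.
\end{equation}
Now take $a=O\,\diag(\lambda)O^\top$ with $O$ Haar distributed. For fixed $y\neq0$ the vector $O^\top y/|y|$ is uniform on the unit sphere. The second condition in \eqref{cone} says that it lies in the ellipsoid $\{\omega:\sum_j\omega_j^2/(\lambda_j+\ep)<\Gamma\}$. The ellipsoid contains the segment from $0$ to each of its points, so the probability of this event is at most its volume divided by that of the unit ball, namely
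\[
\pi_\ep=\Gamma^{N/2}\prod_j(\lambda_j+\ep)^{1/2}.
\]
For every $O$ some $y\in X-x$ satisfies \eqref{cone}. Thus at least $1/\pi_\ep$ nodes lie within distance $\sqrt{\Gamma\ep}$ of $x$.

\emph{Step 2: the grid has no large holes.} Let $\bar x\notin X$ and let $x$ be a nearest node. Put $\varrho=\min\{1,|x-\bar x|\}$ and $e=(x-\bar x)/|x-\bar x|$. The open ball of radius $\varrho$ about $x-\varrho e$ contains no node, so
\[
m(w):=2e\cdot w+|w|^2\ge0\qquad\text{for }w\in(X-x)/\varrho.
\]
With $A=N+1$ let
\[
p_0(w)=m(w)-A(e\cdot w)^2+A^3|w|^4.
\]
We claim that $p_0\ge0$ wherever $m\ge0$. If $|w|\ge1/A$, the last term dominates the second. If $|w|<1/A$, then $0\le m\le3/A$ and $4(e\cdot w)^2=(m-|w|^2)^2\le m^2+|w|^4$. Hence $A(e\cdot w)^2\le\frac34m+\frac A4|w|^4$, and the claim follows.

Apply Lemma \ref{test} to $p(y)=p_0(y/\varrho)$, for which $\|p\|\le C\varrho^{-4}$ and $\Delta p(0)=-2\varrho^{-2}$, and average over $O$. The mean of $a$ is $N^{-1}(\sum_j\lambda_j)I$, so we get $2\varrho^{-2}/N\le C\ep\varrho^{-4}$, that is, $\varrho^2\le C\ep$. If $\ep_0$ is small, every point of $\R^N$ is therefore within $C\sqrt\ep$ of a node.

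By the two steps, every ball of radius $C'\sqrt\ep$ contains at least $1/\pi_\ep$ nodes. A unit cube contains $c\,\ep^{-N/2}$ disjoint balls of this radius, and (a) follows.

(b) The covolume of $X$ is at least $\Delta x^N$. By Minkowski's theorem the dual lattice has a non-zero vector of length at most $1/h$, where $h=\Delta x/\sqrt N\le1$. After a rotation we thus have $y_2\in h'\Z$ for all $y\in X$, with some $h'\ge h$. Let
\[
p(y)=(y_2-\sqrt h\,y_1)^2-hy_1^2+4y_1^4.
\]
If $|y_1|\ge\sqrt h/2$, then $4y_1^4\ge hy_1^2$. Otherwise $0$ is the point of $h'\Z$ nearest to $\sqrt h\,y_1$, and so $(y_2-\sqrt h\,y_1)^2\ge hy_1^2$ on $X$. Hence $p\ge0$ on $X$. Choose $a\in\mathcal O_\lambda$ with eigenvalue $1$ on $e_1+\sqrt h\,e_2$ and eigenvalue $0$ on $e_2-\sqrt h\,e_1$. Then $\tr[aD^2p(0)]=-2h/(1+h)\le-h$, and Lemma \ref{test} gives $h\le4C_0\ep$.
\end{proof}

\begin{remark}
Consider the explicit scheme $U^n=U^{n-1}+\Delta t\,(F_X[U^{n-1}]+f)$ with $g=\phi$ and $f=-F_\lambda[\phi]$, so that $u\equiv\phi$. Then $U^1-u=\Delta t\,(F_X[\phi]-F_\lambda[\phi])$. The barrier therefore also applies to error bounds $|u-U|\le\ep t$ for these smooth problems. It says nothing about local errors that cancel over long times.
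\end{remark}

\section{An example of a scheme beyond first order}\label{sec:ex}

For $r=1$ the barrier is attained by an explicit formula. For $k\in(0,1)$ let
\[
X=\bigcup_{i=1}^N\{x:\ x_i\in k\Z,\ x_j\in k^2\Z\text{ for }j\ne i\},\qquad\text{so that}\quad k^2\asymp\Delta x^{2N/(2N-1)}.
\]
The nodes are finely spaced on the faces of a coarse cubic mesh, and the cubes themselves are empty. Let $\psi\geq0$ be the centred cubic B-spline. For every $\theta\in\R$, the sums $\sum_{j\in\Z}\psi(j-\theta)(j-\theta)^l$ equal $1,0,\frac13,0$ for $l=0,1,2,3$.

Let $\sigma,b\in\R^N$ with $0<|\sigma|\le K$ and $|b|\le K|\sigma|$. Choose $i$ so that $|\sigma_i|$ is largest, and put
\[
\mu=\frac{k^2}{3\sigma_i^2},\qquad\bar x=x+\mu b,\qquad s_j=j-\frac{\bar x_i}k.
\]
The point $\bar x+ks_j\sigma/\sigma_i$ lies in the hyperplane $\{x_i=jk\}$. With $\mathcal I$ denoting multilinear interpolation within that hyperplane, we take
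\begin{equation}\label{wire}
\tfrac12\sigma^\top D^2\phi(x)\sigma+bD\phi(x)\approx\frac1\mu\sum_{j\in\Z}\psi(s_j)\Big(\mathcal I\phi\Big(\bar x+ks_j\frac{\sigma}{\sigma_i}\Big)-\phi(x)\Big).
\end{equation}
This approximation is monotone. It has at most four non-zero terms, so it uses eight neighbours in the plane.

Its truncation error is $O(k^2)$. Indeed, interpolation and Taylor expansion about $\bar x$ show that the right-hand side equals
\[
\tfrac12\sigma^\top D^2\phi(\bar x)\sigma+\mu^{-1}\big(\phi(\bar x)-\phi(x)\big)+O(k^4/\mu).
\]
This differs from the left-hand side by $O(\mu|b||\sigma|^2+\mu|b|^2+k^4/\mu)=O(k^2)$.

For a matrix $\sigma^\alpha$ we sum \eqref{wire} over the non-zero columns and attach the drift to the longest one. This gives order $2N/(2N-1)$ whenever the coefficients are bounded and $|b^\alpha|\le C|\sigma^\alpha|$. In particular it covers all driftless equations, with no lower bound on the diffusion.

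\begin{remark}
Following a line between widely spaced, finely meshed planes is the idea of the flux-coordinate independent method in plasma physics \cite{HO}, where one direction is dominant. Point sets that meet all convex bodies of a given volume, whatever their shape and orientation, go back to Bambah and Woods \cite{BW}. The grids used here are in the same spirit.
\end{remark}

\section{Multi-lattice semi-Lagrangian scheme (MLSL)}\label{sec:SL}

We now treat general $\lambda$. The first lemma provides finitely many stretched lattices such that any two ellipsoids of the relevant shape are both resolved by one of them. The statement about pairs is needed only in Section \ref{sec:err}.

\begin{lemma}\label{lat}
There are a finite set $\cR\subset SO(N)$, subsets $\cR(O)\subset\cR$ for $O\in O(N)$, and a constant $C_1$, all depending only on $N$, with the following properties.
\smallskip

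\noindent(a) $\cR(O)\cap\cR(O')\ne\emptyset$ for all $O,O'\in O(N)$.
\smallskip

\noindent(b) If $R\in\cR(O)$ and $H=\diag(h_1,\dots,h_N)$ with $h_1\ge\dots\ge h_N>0$, then the lattice $RH\Z^N$ has a fundamental domain contained in $\{OHy:|y|\le C_1\}$.
\end{lemma}

\begin{proof}
Let $\mu(O,R)$ be the smallest modulus of the $N$ lower right principal minors of $O^\top R$. For fixed $O$, each minor is a real analytic function of $R$ on the connected manifold $SO(N)$, and it is non-zero at $R=O\,\diag(\det O,1,\dots,1)$. So $\mu(O,R)>0$ for almost all $R$. The open sets
\[
\{(O,O'):\ \mu(O,R)>s,\ \mu(O',R)>s\},\qquad R\in SO(N),\ s>0,
\]
therefore cover the compact set $O(N)^2$. A finite subcover gives a finite set $\cR$ and a number $s>0$ such that the sets $\cR(O)=\{R\in\cR:\mu(O,R)\ge s\}$ satisfy (a).

For $R\in\cR(O)$, Gaussian elimination gives $O^\top R=T_+T_-$, where $T_+$ is upper triangular and $T_-$ is lower triangular with unit diagonal. The factors are bounded in terms of $N$ and $s$. We have
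\[
RH\Z^N=OH\,(H^{-1}T_+H)\,(H^{-1}T_-H)\Z^N.
\]
The matrix $H^{-1}T_-H$ is lower triangular with unit diagonal. Reducing one coordinate after the other, we see that $[0,1)^N$ is a fundamental domain for the lattice it generates. Hence $OH(H^{-1}T_+H)[0,1)^N$ is a fundamental domain for $RH\Z^N$. The non-zero entries of $H^{-1}T_+H$ are $(T_+)_{ij}h_j/h_i$ with $j\ge i$, and they are bounded.
\end{proof}

Fix an integer $M\ge2$. For $k\in(0,1)$, and with $\eta\in(0,1)$ from Lemma \ref{ker} below, put
\[
\tau=k^2,\qquad H=\eta k\,\diag\big(\sqrt{\lambda_j+k^2}\big),\qquad v=\det H,\qquad\Lambda_R=RH\Z^N.
\]
The time step is $\tau$, and the grids are
\[
X=\bigcup_{R\in\cR}\Lambda_R,\qquad G=\big(\tau\Z\cap[0,T+1]\big)\times X.
\]

It is convenient to freeze the coefficients. For $\beta=(\alpha,z)\in\mathcal A\times\R^{N+1}$ we write $a^\beta=a^\alpha(z)$, and likewise $b^\beta,c^\beta,f^\beta$. Thus $L^\beta$ has constant coefficients. Let $O^\beta$ diagonalize $a^\beta$ with the eigenvalues in decreasing order, and set $\cR^\beta=\cR(O^\beta)$. Let $Y^\beta_s$ be a Gaussian vector with mean $sb^\beta$ and covariance $s(2a^\beta+\tau I)$.

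\begin{lemma}\label{ker}
Assume {\rm(A1)} and {\rm(A2)}. There is $\eta=\eta(N,K,M)$ such that for every $\beta$ there is a continuous function $q^\beta\ge0$, supported in $\{|y|\le Ck\}$, with
\begin{equation}\label{mom}
v\sum_{y\in y_0+\Lambda_R}q^\beta(y)p(y)=\E\,p(Y^\beta_\tau)
\end{equation}
for all $R\in\cR^\beta$, all $y_0\in\R^N$, and all polynomials $p$ of degree less than $2M$. The sum has at most $C$ non-zero terms.
\end{lemma}

\begin{proof}
Let $\Sigma=\tau(2a^\beta+\tau I)$. By (A2), $|\Sigma^{-1/2}O^\beta H|\le\sqrt K\eta$ in the operator norm. For each $R\in\cR^\beta$ take $2M$ random vectors, uniformly distributed on the fundamental domain $\Omega_R$ of Lemma \ref{lat}(b). Take them all independent, and let $Z$ be their total sum. Then
\[
Z\in\{O^\beta Hy:|y|\le C\},\qquad|\Sigma^{-1/2}Z|\le C\eta,
\]
with $C$ independent of $\eta$.

Let $\Xi$ be the tensor Gauss-Hermite grid with $2M$ points in each direction. Its weights are positive and reproduce the standard Gaussian moments of degree less than $2M$. No non-zero polynomial of such degree vanishes on $\Xi$, so the linear map from weights to moments is onto. Hence every moment vector of mass one that is close enough to the Gaussian one belongs to a probability measure on $\Xi$.

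We look for a random vector $\xi\in\Xi$, independent of $Z$, such that $\xi+\Sigma^{-1/2}Z$ has the standard Gaussian moments of degree less than $2M$. This is a triangular linear system for the moments of $\xi$, with unit diagonal and off-diagonal entries $O(\eta)$. Its solution is within $C\eta$ of the Gaussian moments, so $\xi$ exists when $\eta$ is small.

Let $q^\beta$ be the density of $\tau b^\beta+\Sigma^{1/2}\xi+Z$. It is continuous, it is supported in $\{|y|\le Ck\}$, and $\int q^\beta p=\E\,p(Y_\tau^\beta)$. We conclude by the argument of Strang and Fix \cite{SF}. The left-hand side of \eqref{mom} is a continuous $\Lambda_R$-periodic function of $y_0$, whose Fourier coefficients are the values of $\widehat{q^\beta p}$ on the dual lattice. The transform $\widehat{1_{\Omega_R}}$ vanishes at the non-zero points of the dual lattice, and its $2M$th power is a factor of $\widehat{q^\beta}$. So only the constant coefficient remains, which proves \eqref{mom}.

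Finally, the support of $q^\beta$ lies in $|\Xi|$ translates of $\{O^\beta Hy:|y|\le C\}$. For the points $y\in y_0+\Lambda_R$ in one translate, the sets $y+\Omega_R$ are disjoint, have volume $v$, and lie in a set of volume $Cv$. This bounds the number of terms.
\end{proof}

We define
\[
P^\beta[\phi](x)=\frac{v}{|\cR^\beta|}\sum_{R\in\cR^\beta}\sum_{y\in\Lambda_R}q^\beta(y-x)\phi(y),\qquad L_k^\beta[\phi]=\frac{P^\beta[\phi]-\phi}{k^2}.
\]
This is a semi-Lagrangian approximation: $P^\beta$ averages a positive spline quasi-interpolant of $\phi$ over the finitely many points $x+\tau b^\beta+\Sigma^{1/2}\xi$. For $\rho\ge0$ let
\[
\cB_\rho(z)=\{(\alpha,z'):\ \alpha\in\mathcal A,\ d(z,z')\le\rho\}.
\]
The MLSL scheme is
\begin{align}
\label{FD}
U(t,x)&=\inf_{\beta\in\cB_{3\rho}(t,x)}\Big\{e^{\tau c^\beta}P^\beta[U(t-\tau,\cdot)](x)+\tau f^\beta\Big\}&&\text{in }G\cap\{t>0\},\\
\label{FD0}
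U(0,x)&=g(x)&&\text{in }X.
\end{align}
The basic scheme has $\rho=0$, so that the infimum is over $\alpha$ only. A positive $\rho$ builds Krylov's shaking of the coefficients \cite{Kr00} into the scheme.

\begin{theorem}\label{MLSL}
Assume {\rm(A1)} and {\rm(A2)}.
\smallskip

\noindent(a) The grid satisfies $\Delta x^{-N}\asymp n_\lambda(k^2)$. Each $L_k^\beta$ is monotone, uses at most $C$ nodes, and satisfies
\[
|L_k^\beta[\phi]-L^\beta[\phi]|\le C\big(|D^2\phi|_0+|D^3\phi|_0+|D^4\phi|_0\big)k^2.
\]

\noindent(b) The scheme \eqref{FD}--\eqref{FD0} is monotone, $|U(t,x)-g(x)|\le C\sqrt t$ in $G$, and $U$ converges locally uniformly to $u$ as $k,\rho\to0$.
\smallskip

\noindent(c) If $\rho=0$ and $|\partial_t^iD^ju|\le K_u$ in $Q_T$ for $2i+j\le4$, then
\[
|u-U|\le C(1+K_u)\,t\,k^2\qquad\text{in }G\cap\{t\le T\}.
\]
\end{theorem}

\begin{proof}
(a) Each lattice has density $1/v=\eta^{-N}n_\lambda(k^2)$ and cells of bounded diameter. By \eqref{mom}, the weights of $P^\beta$ have mass $1$, first moment $\tau b^\beta$, second moment $2\tau a^\beta+O(\tau^2)$, and third moments $O(\tau^2)$. They are non-negative and supported within distance $Ck$, so Taylor's formula gives the estimate.

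(b) The map $\mathcal S$ from one time level to the next preserves order, and
\begin{equation}\label{contr}
\sup(\mathcal S\phi-\mathcal S\psi)^+\le e^{K\tau}\sup(\phi-\psi)^+.
\end{equation}
Since $|\mathcal S0|\le K\tau$, we get $|U|\le C$. Choosing a nearly optimal $\beta$ at each node, we then have $|U(t,x)-P^\beta[U(t-\tau,\cdot)](x)|\le C\tau$. By iteration, $U(t,x)$ is within $Ct$ of the expectation of $g$ after $t/\tau$ steps of a Markov chain started at $x$. The steps have conditional first and second moments $O(\tau)$, so the mean distance from $x$ is at most $C\sqrt t$. This gives the bound on $U-g$. Convergence follows from this bound, (a), Proposition \ref{WP}, and \cite{BS}.

(c) By (a) and a Taylor expansion in time, $u$ satisfies \eqref{FD} up to an error $C(1+K_u)\tau^2$. Now iterate \eqref{contr}.
\end{proof}

Since $n_\lambda(\ep/C)\le C^Nn_\lambda(\ep)$ for $C\ge1$, Theorems \ref{bar} and \ref{MLSL} combine to our main result.

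\begin{corollary}\label{main}
Let $\lambda_1=1$ and $0<\ep\le\ep_0$. There is a grid with at most $Cn_\lambda(\ep)$ nodes per unit cube on which every operator $\inf_\alpha\{L^\alpha[\phi]+c^\alpha\phi+f^\alpha\}$ satisfying {\rm(A1)--(A2)} has a monotone approximation with truncation error at most $\ep$. For $F_\lambda$, no grid with fewer than $c\,n_\lambda(\ep)$ nodes in some unit cube admits such an approximation. In the rank $r$ case the optimal order of consistency is thus $2N/(2N-r)$.
\end{corollary}

For a given truncation error $\ep$, the MLSL scheme and the explicit LISL scheme both need $O(1/\ep)$ time steps. In the rank $r$ case the number of nodes drops from order $\ep^{-N}$ to order $\ep^{-N+r/2}$. Formula \eqref{n} also covers strong anisotropy. For instance, if $N=2$ and $\lambda_2\ge\Delta x^{4/3}$, the optimal truncation error is of order $\Delta x^2/\sqrt{\lambda_2}$. We have not tried to make the constants small, and for $r=1$ formula \eqref{wire} is much simpler.

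\section{An error estimate for non-smooth solutions}\label{sec:err}

Under (A1), Debrabant and Jakobsen \cite{DJ1,DJ2} prove the rate $\Delta x^{1/5}$ for LISL schemes. By matching more Gaussian moments, as we also do in \eqref{mom}, Picarelli and Reisinger \cite{PR} improve one side of this bound to almost $\Delta x^{1/3}$. Krylov \cite{Kr05} obtains $\Delta x^{1/2}$ for finite differences when the operators have a special form adapted to the grid, and that rate is sharp for those schemes.

We read off the MLSL solution by the local minimum
\[
U_*(z)=\min\{U(z'):\ z'\in G,\ d(z,z')\le\rho\},\qquad z\in\overline Q_T.
\]

\begin{theorem}[Error bound]\label{err}
Assume {\rm(A1)} and {\rm(A2)}. Let $\delta\in(0,1)$, $M\ge2/\delta$, and $\rho=k^{1-\delta}$. If $u$ solves \eqref{E}--\eqref{IV} and $U$ solves \eqref{FD}--\eqref{FD0}, then there is $k_0>0$ such that for $k\le k_0$
\[
|u-U_*|\le Ck^{1-\delta}\qquad\text{in }\overline Q_T.
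\]
In the rank $r$ case, $0\le r\le N$, the error is thus $O(\Delta x^{(1-\delta)N/(2N-r)})$.
\end{theorem}

Under (A1) alone we get every order below $1/2$, and for $r\ge1$ we get orders above $1/2$.

The bound on $u-U$ follows Krylov's regularization method. For the opposite bound we would like to mollify $U$. But $X$ is not translation invariant, we have no continuity estimate for $U$, and different controls use different lattices. We therefore mollify $U$ on each lattice separately, which gives one approximate subsolution for each control. Any two controls share a lattice. We will deduce that their subsolutions differ by no more than the slack in the scheme, and this same slack pays for gluing them together.

We write $\partial^\gamma$ for a space-time derivative and $|\gamma|$ for its order, where time derivatives count twice. Constants may depend on $\gamma$. We use the following known result.

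\begin{lemma}[\cite{Kr00,BJ}]\label{Kry}
Assume {\rm(A1)} and let $0<\rho\le1$. There is a smooth function $w$ on $[0,T+1]\times\R^N$ with $|w-u|\le C\rho$ and $|\partial^\gamma w|\le C\rho^{1-|\gamma|}$ for $|\gamma|\ge1$, such that
\[
w_t-L^\beta[w]-c^\beta w\le f^\beta\quad\text{at }z,\qquad\text{for all $z$ and all }\beta\in\cB_{4\rho}(z).
\]
\end{lemma}

The function $w$ is the mollification, at parabolic scale $\rho$, of the solution of \eqref{E} with the infimum taken over $\cB_{5\rho}(z)$ and with initial value $g$ at time $-\rho^2$.

\begin{proof}[Proof of Theorem \ref{err}]
Put
\[
\kappa=\frac k\rho=k^\delta,\qquad\ell=\sqrt{k\rho},\qquad\text{so that}\qquad\kappa^{2M}\le\tau^2,\qquad\frac\tau{\ell^2}=\kappa.
\]
Throughout, $k$ is small. Define
\[
\cD^\beta=\partial_t-L^\beta-\tfrac\tau2\Delta-c^\beta,\qquad\cT_s^\beta\phi(t,x)=e^{sc^\beta}\,\E\,\phi(t-s,x+Y_s^\beta).
\]
Then $\frac{d}{ds}\cT_s^\beta\phi=-\cT_s^\beta\cD^\beta\phi$. Let $E(\omega)=\sum_{j<M}(-\omega)^j/j!$. If $|\partial^\gamma\phi|_0\le\rho^{-|\gamma|}$ for $|\gamma|\le2M$, then for $R\in\cR^\beta$ and every $y_0$
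\begin{equation}\label{cons}
\begin{aligned}
e^{\tau c^\beta}v\sum_{y\in y_0+\Lambda_R}q^\beta(y)\phi(t-\tau,x+y)&=\cT_\tau^\beta\phi(t,x)+O(\tau^2)\\
&=E(\tau\cD^\beta)\phi(t,x)+O(\tau^2).
\end{aligned}
\end{equation}
The first equality follows from \eqref{mom} and Taylor's formula in $y$, and the second from Taylor's formula in $s$. Both remainders are $O(\kappa^{2M})$.

\smallskip
\emph{Step 1: the bound on $u-U_*$.} Take $w$ from Lemma \ref{Kry}, a node $z\in G$ with $t>0$, and $\beta\in\cB_{3\rho}(z)$. Within distance $\rho$ of $z$ we have $\cD^\beta w\le f^\beta+C\tau/\rho\le f^\beta+C\rho$, and everywhere we have $|\cD^\beta w|\le C/\rho$. For $s\le\tau$, Markov's inequality shows that $|Y_s^\beta|>\rho$ has probability at most $C\kappa^{2M}\le C\tau^2$. Therefore
\[
w(z)-\cT_\tau^\beta w(z)=\int_0^\tau\cT_s^\beta\cD^\beta w(z)\,ds\le\tau(f^\beta+C\rho).
\]
By \eqref{cons}, $w$ is a subsolution of \eqref{FD} up to $C\tau\rho$, and \eqref{contr} gives $w\le U+C\rho$ in $G$. Since $|w-u|\le C\rho$ and $|u|_1\le C$, we get $u-U_*\le C\rho$.

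\smallskip
\emph{Step 2: mollification on each lattice.} Let $\zeta_0$ be the multiple of $\exp(-1/(1-|z|^2))1_{|z|<1}$ with integral one on $\R^{N+1}$, and let $\zeta(t,x)=\rho^{-N-2}\zeta_0(t/\rho^2,x/\rho)$. For a grid function $\Phi$, and for $z$ in the strip $4\rho^2\le t\le T+\frac12$, set
\[
\langle\Phi\rangle_R(z)=\tau v\sum_{z'\in\tau\Z\times\Lambda_R}\zeta(z-z')\Phi(z').
\]
We write $\phi\simeq\psi$ if $|\partial^\gamma(\phi-\psi)|\le C\tau^2\rho^{-|\gamma|}$ in the strip, for every $\gamma$. In the variables $(t/\rho^2,x/\rho)$, the lattice $\tau\Z\times\Lambda_R$ is rectangular with spacings at most $C\kappa$. It follows that
\begin{equation}\label{count}
\tau v\,\#\{z'\in\tau\Z\times\Lambda_R:\ d(z,z')\le2\rho\}\le C\rho^{N+2},
\end{equation}
and Poisson summation gives $\langle1\rangle_R\simeq1$.

For every $\beta$, define the slack at a node $(t,x)$ with $t>0$ by
\[
s^\beta(t,x)=e^{\tau c^\beta}P^\beta[U(t-\tau,\cdot)](x)+\tau f^\beta-U(t,x).
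\]
By \eqref{FD}, it is non-negative if $\beta\in\cB_{3\rho}(t,x)$. Put
\[
W_R=\langle U\rangle_R,\qquad S_R^\beta=\langle s^\beta\rangle_R,
\]
and let $W^\beta$ and $S^\beta$ be their averages over $R\in\cR^\beta$. By \eqref{count}, $|\partial^\gamma W_R|\le C\rho^{-|\gamma|}$.

Let $R\in\cR^\beta$, apply $\langle\cdot\rangle_R$ to the first term of $s^\beta$, and interchange the sums. At $(t,x)$ the result is
\[
\frac{\tau v}{|\cR^\beta|}\sum_{R'\in\cR^\beta}\ \sum_{(t',x')\in\tau\Z\times\Lambda_{R'}}U(t',x')\Big[e^{\tau c^\beta}v\sum_{y\in x'+\Lambda_R}q^\beta(y)\,\zeta(t-t'-\tau,x-x'+y)\Big].
\]
We apply \eqref{cons} to $\zeta$ and its derivatives. The bracket equals $(E(\tau\cD^\beta)\zeta)(t-t',x-x')$ up to an error whose derivative $\partial^\gamma$ is $O(\tau^2\rho^{-N-2-|\gamma|})$. This error vanishes unless $d((t,x),(t',x'))\le2\rho$. Using \eqref{count} and $|U|\le C$, we find
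\[
W_R\simeq E(\tau\cD^\beta)W^\beta+\tau f^\beta-S_R^\beta\qquad\text{for }R\in\cR^\beta.
\]
Averaging over $R$, and subtracting the average, gives
\begin{align}
\label{avg}
\big(1-E(\tau\cD^\beta)\big)W^\beta&\simeq\tau f^\beta-S^\beta,\\
\label{dif}
W_R-W^\beta&\simeq S^\beta-S_R^\beta\qquad\text{for }R\in\cR^\beta.
\end{align}

\smallskip
\emph{Step 3: the slack controls its derivatives.} For every $\theta\in(0,1)$ we have $|\partial^\gamma\zeta_0|\le C_\theta\zeta_0^{1-\theta}$. Take $\theta=\delta/8$, so that $\tau^{-2\theta}=\kappa^{-1/2}$. Considering the cases $\zeta_0\ge\tau^2$ and $\zeta_0<\tau^2$, we get
\[
|\partial^\gamma\zeta_0|\le C\kappa^{-1/2}\big(\zeta_0+\tau^21_{|z|<1}\big).
\]
If $\beta\in\cB_{2\rho}(z)$, then $s^\beta\ge0$ at all nodes that contribute to $S_R^\beta(z)$. In particular $0\le S_R^\beta(z)\le|\cR|S^\beta(z)$ for $R\in\cR^\beta$. Put $\Theta^\beta=S^\beta+\tau^2$. Since $\kappa^{-1/2}\rho^{-|\gamma|}\le\ell^{-|\gamma|}$ for $|\gamma|\ge1$, we obtain for all $\gamma$
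\begin{equation}\label{har}
|\partial^\gamma S_R^\beta(z)|+|\partial^\gamma S^\beta(z)|\le C\ell^{-|\gamma|}\Theta^\beta(z),\qquad\beta\in\cB_{2\rho}(z),\ R\in\cR^\beta.
\end{equation}

This has two consequences. First, let $J$ be the Taylor polynomial of degree $M-1$ of $\omega/(1-e^{-\omega})$. Then $J(0)=1$, and the polynomial $J(\omega)(1-E(\omega))-\omega$ is divisible by $\omega^M$. Apply $J(\tau\cD^\beta)$ to \eqref{avg}. We have
\begin{gather*}
(\tau\cD^\beta)^jW^\beta=O(\tau^2)\ \text{ for }j\ge M,\qquad J(\tau\cD^\beta)f^\beta=f^\beta+O(\tau),\\
|(\tau\cD^\beta)^jS^\beta|\le C\kappa\,\Theta^\beta\ \text{ for }1\le j<M,
\end{gather*}
where the last bound follows from \eqref{har}. For small $k$ we conclude that
\begin{equation}\label{sub}
\tau\big(\cD^\beta W^\beta(z)-f^\beta\big)\le-\tfrac12S^\beta(z)+C\tau^2,\qquad\beta\in\cB_{2\rho}(z).
\end{equation}
Second, for any $\beta,\beta'$ there is $R\in\cR^\beta\cap\cR^{\beta'}$ by Lemma \ref{lat}(a). We subtract the two relations \eqref{dif} for this $R$ and use \eqref{har} to get
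\begin{equation}\label{close}
|\partial^\gamma(W^{\beta'}-W^\beta)(z)|\le C\ell^{-|\gamma|}\big(\Theta^\beta(z)+\Theta^{\beta'}(z)\big),\qquad\beta,\beta'\in\cB_{2\rho}(z).
\end{equation}

\smallskip
\emph{Step 4: gluing.} Take a smooth non-negative partition of unity $\{\chi_i\}$ in a neighbourhood of $\{5\rho^2\le t\le T\}$, with bounded overlap and $|\partial^\gamma\chi_i|\le C\ell^{-|\gamma|}$. We require that $\chi_i$ is supported in a cylinder $Z_i=\{d(\cdot,z_i)\le\ell\}$ contained in the strip of Step 2. For $\beta\in\cB_\rho(z_i)$, we have $\Theta^\beta\ge\tau^2$ in $Z_i$, and \eqref{har} holds there. Hence the oscillation of $\log\Theta^\beta$ over $Z_i$ is at most $C$.

Choose $\beta_i\in\cB_\rho(z_i)$ that minimizes $\Theta^\beta(z_i)$ up to a factor $2$. Then
\begin{equation}\label{min}
\Theta^{\beta_i}\le C\Theta^\beta\quad\text{in }Z_i,\qquad\text{for all }\beta\in\cB_\rho(z_i).
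\end{equation}
Define
\[
V=\sum_i\chi_iW^{\beta_i}.
\]
Fix a point $z$ with $5\rho^2\le t\le T$, fix $\alpha\in\mathcal A$, and let $\beta=(\alpha,z)$. Then $\beta\in\cB_\rho(z_i)$ and $\beta_i\in\cB_{2\rho}(z)$ whenever $z\in Z_i$. Near $z$ we have $V-W^\beta=\sum_i\chi_i(W^{\beta_i}-W^\beta)$, so \eqref{close} and \eqref{min} give
\[
\tau|\cD^\beta(V-W^\beta)(z)|\le C\tau\ell^{-2}\Theta^\beta(z)=C\kappa\big(S^\beta(z)+\tau^2\big).
\]
For small $k$ this is absorbed by the right-hand side of \eqref{sub}, and $\cD^\beta V(z)-f^\beta\le C\tau$. Since $\alpha$ and $z$ were arbitrary, the bounded smooth function $V$ satisfies
\begin{equation}\label{Vsub}
V_t-\tfrac{k^2}2\Delta V-\inf_{\alpha\in\mathcal A}\{L^\alpha[V]+c^\alpha V+f^\alpha\}\le Ck^2\qquad\text{for }5\rho^2\le t\le T.
\end{equation}

\smallskip
\emph{Step 5: the bound on $U_*-u$.} The value $V(z)$ is a combination of values of $U$ at nodes within distance $\rho$ of $z$, with non-negative weights of total mass $1+O(\tau^2)$. Hence $U_*\le V+C\tau^2$. For the same reason, Theorem \ref{MLSL}(b) and $|u|_1\le C$ give $V\le u+C\rho$ at $t=5\rho^2$.

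By \eqref{Vsub}, we may compare $V$ with the solution of \eqref{E}--\eqref{IV} with diffusion matrices $a^\alpha+\frac12k^2I$. By Proposition \ref{WP}, that solution is within $Ck$ of $u$. Thus $V\le u+C\rho$, and so $U_*\le u+C\rho$, for $5\rho^2\le t\le T$. For $t\le5\rho^2$ the same bound follows directly from Theorem \ref{MLSL}(b).

In the rank $r$ case $k\asymp\Delta x^{N/(2N-r)}$ by Theorem \ref{MLSL}(a), which gives the last assertion.
\end{proof}

\section{A super-replication problem}

The LISL scheme is applied in \cite{DJ2} to the super-replication problem under gamma constraints of \cite{BBMZ}. The equation is
\begin{equation}\label{SR}
\inf_{\alpha_1^2+\alpha_2^2=1}\Big\{\alpha_1^2u_t-\tfrac12\sigma^{\alpha\top}D^2u\,\sigma^\alpha\Big\}=0,\qquad
\sigma^\alpha(x)=\begin{pmatrix}\alpha_1x_1\sqrt{x_2}\\ \alpha_2x_2(3-x_2)\end{pmatrix},
\end{equation}
for $x\in(0,3)^2$. The diffusions have rank one and take every direction, so no mesh can be aligned with all of them.

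The optimal order of interior consistency for \eqref{SR} is $4/3$. There is no drift, so \eqref{wire} applies at all nodes at distance at least $Ck$ from the boundary. Together with the implicit Euler method it gives a monotone discretization with truncation error $O(\Delta t+\Delta x^{4/3})$.

For the converse, let $B$ be a closed disc in $(0,3)^2$, and let $B'$ be the concentric disc with a quarter of the radius. Suppose that $B'$ contains a node, and that a monotone scheme has truncation error at most $\ep$ at the nodes in $B$. On $B$ the vectors $\sigma^\alpha(x)$ take all directions, with lengths bounded below. Testing with $-\phi$ in place of $\phi$, we find that Lemma \ref{test} holds at the nodes in $B$, with $\lambda=(1,0)$ and a constant depending on $B$. Every point of $B'$ has its nearest node in $B$, so both steps in the proof of Theorem \ref{bar}(a) apply. For small $\ep$, the disc $B'$ therefore contains at least $c_B\,\ep^{-3/2}$ nodes, and $\ep\ge c_B'\,\Delta x^{4/3}$.

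\begin{remark}
These statements concern consistency only. Equation \eqref{SR} is posed in a bounded domain and the coefficient of $u_t$ can vanish, so Theorems \ref{MLSL} and \ref{err} give no error bound for it.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BW} R. P. Bambah and A. C. Woods, \emph{On a problem of Danzer}, Pacific J. Math. \textbf{37} (1971), 295--301.

\bibitem{BJ} G. Barles and E. R. Jakobsen, \emph{Error bounds for monotone approximation schemes for parabolic Hamilton-Jacobi-Bellman equations}, Math. Comp. \textbf{76} (2007), 1861--1893.

\bibitem{BS} G. Barles and P. E. Souganidis, \emph{Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Anal. \textbf{4} (1991), 271--283.

\bibitem{BBMZ} O. Bokanowski, B. Bruder, S. Maroso and H. Zidani, \emph{Numerical approximation for a superreplication problem under gamma constraints}, SIAM J. Numer. Anal. \textbf{47} (2009), 2289--2320.

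\bibitem{BZ} J. F. Bonnans and H. Zidani, \emph{Consistency of generalized finite difference schemes for the stochastic HJB equation}, SIAM J. Numer. Anal. \textbf{41} (2003), 1008--1021.

\bibitem{DJ1} K. Debrabant and E. R. Jakobsen, \emph{Semi-Lagrangian schemes for linear and fully non-linear diffusion equations}, Math. Comp. \textbf{82} (2013), 1433--1462.

\bibitem{DJ2} K. Debrabant and E. R. Jakobsen, \emph{Semi-Lagrangian schemes for linear and fully non-linear Hamilton-Jacobi-Bellman equations}, Proceedings of HYP2012, arXiv:1403.1217.

\bibitem{FO} C. Finlay and A. Oberman, \emph{Improved accuracy of monotone finite difference schemes on point clouds and regular grids}, arXiv:1807.05150.

\bibitem{Go} S. K. Godunov, \emph{A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics}, Mat. Sb. \textbf{47} (1959), 271--306.

\bibitem{HO} F. Hariri and M. Ottaviani, \emph{A flux-coordinate independent field-aligned approach to plasma turbulence simulations}, Comput. Phys. Commun. \textbf{184} (2013), 2419--2429.

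\bibitem{JK} E. R. Jakobsen and K. H. Karlsen, \emph{Continuous dependence estimates for viscosity solutions of fully nonlinear degenerate parabolic equations}, J. Differential Equations \textbf{183} (2002), 497--525.

\bibitem{Ko} M. Kocan, \emph{Approximation of viscosity solutions of elliptic partial differential equations on minimal grids}, Numer. Math. \textbf{72} (1995), 73--92.

\bibitem{Kr00} N. V. Krylov, \emph{On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients}, Probab. Theory Related Fields \textbf{117} (2000), 1--16.

\bibitem{Kr05} N. V. Krylov, \emph{The rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients}, Appl. Math. Optim. \textbf{52} (2005), 365--399.

\bibitem{MW} T. S. Motzkin and W. Wasow, \emph{On the approximation of linear elliptic differential equations by difference equations with positive coefficients}, J. Math. Physics \textbf{31} (1953), 253--259.

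\bibitem{Ob} A. M. Oberman, \emph{Convergent difference schemes for degenerate elliptic and parabolic equations: Hamilton-Jacobi equations and free boundary problems}, SIAM J. Numer. Anal. \textbf{44} (2006), 879--895.

\bibitem{PR} A. Picarelli and C. Reisinger, \emph{Probabilistic error analysis for some approximation schemes to optimal control problems}, arXiv:1810.04691.

\bibitem{Re} C. Reisinger, \emph{The non-locality of Markov chain approximations to two-dimensional diffusions}, arXiv:1605.06348.

\bibitem{SF} G. Strang and G. Fix, \emph{A Fourier analysis of the finite element variational method}, in ``Constructive Aspects of Functional Analysis'', Edizioni Cremonese, Rome, 1973, 793--840.

\end{thebibliography}

\end{document}
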